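\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\eps}{\varepsilon}

\title{Marginal Likelihood, the Edge of Chaos, and a Sharp Depth Limit\\ for Squared Exponential Deep Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Gaussian processes (DGPs) degenerate as layers are added, into constants on one side of a critical hyperparameter value and into noise on the other. We study whether the exact marginal likelihood finds this edge of chaos, and how much depth the tuned model can bear. The setting is regression with bounded design density, Gaussian noise of known variance and a continuous nonconstant truth. The prior has $L$ squared exponential hidden layers of any fixed width. They share an expressivity parameter $\chi$, which is tuned over a compact interval around its critical value $\chi_c$. Let $\MI$ be the mutual information between input and response, and let $L$ and the sample size $n$ grow with $n^{-1}\log L\to\beta$. When $\chi$ maximizes the marginal likelihood, the posterior is consistent if $\frac32\beta<\MI$, and it makes the response asymptotically independent of the input, in a weak sense, if $\frac32\beta>\MI$. With a hyperprior on $\chi$, the same holds with $2$ in place of $\frac32$. Below these thresholds the selected $\chi$ converges to $\chi_c$ if $L$ is at least proportional to $n$. Polylogarithmic depth suffices if the input layer is squared exponential and the truth lies in its reproducing kernel Hilbert space.
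\end{abstract}

\section{INTRODUCTION}

Deep models are widely held to work best at the edge of chaos, the boundary between hyperparameters for which the layers pull nearby inputs together and those for which they push them apart \citep{poole,schoenholz}. This principle comes from studying random models before any data are seen. Bayesian inference has its own rule for choosing hyperparameters, the marginal likelihood, which depends on the data and makes no reference to signal propagation. Do the two principles agree?

\citet{lu} brought them together for deep Gaussian processes (DGPs). They used exact moments to replace a DGP by a Gaussian process (GP) with an effective kernel. They then observed numerically that the marginal likelihood of a three-layer model can rise abruptly when an expressivity parameter $\chi$ is of order one. This leaves open what the exact, non-Gaussian model does. We show that the second moment controls the exact marginal likelihood at large depth, and that it does so sharply.

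We consider $L$ squared exponential (SE) hidden layers of fixed width $m$ with a common parameter $\chi$. The data are $n$ observations of a continuous nonconstant function $f_0$, with bounded design density and Gaussian noise of known variance. There are three findings.
\begin{enumerate}
\item \emph{The cost of depth.} For $\chi$ in an explicit interval around the critical value $\chi_c$, a small fixed ball around $f_0$ has prior mass of exact order $L^{-3/2}e^{-LI(\chi)}$. The rate $I$ is explicit and vanishes only at $\chi_c$ (Theorem~\ref{thm:mass}).
\item \emph{A sharp depth limit.} Let $L\to\infty$, and tune $\chi$ over a compact interval around $\chi_c$. The posterior passes from recovering $f_0$ to forgetting the input at
\[
n\,\MI=\tfrac32\log L\quad\text{(maximum marginal likelihood)},\qquad
n\,\MI=2\log L\quad\text{(hyperprior)},
\]
where $\MI$ is the mutual information between one input and its response (Theorem~\ref{thm:main}). The constants do not depend on the width, the input dimension or the smoothness of $f_0$.
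\item \emph{Self-tuning.} Below this limit the selected $\chi$ converges to $\chi_c$, provided $L$ dominates the cost of learning $f_0$ with the input layer alone. That cost is always $o(n)$ and can be polylogarithmic (Theorem~\ref{thm:main} and Remark~\ref{rem:rate}). For width one the limit is $\chi_c\approx3.56$, whereas the moment-matched recursion has its transition at $1$.
\end{enumerate}

Sec.~\ref{sec:overview} defines the model. Sec.~\ref{sec:second} bounds the second moment at every depth, and Sec.~\ref{sec:mass} gives a matching lower bound on prior mass. In Sec.~\ref{sec:mixture} we show that a very deep model away from the edge has the marginal likelihood of a mixture model that ignores the inputs, which is where the mutual information enters. Sec.~\ref{sec:opt} combines these estimates to prove the main theorem.

\subsection{Related Works}

DGPs were introduced by \citet{damianou}. Their degeneration with depth was studied by \citet{duvenaud}, \citet{dunlop} and \citet{tong}. The closest work is \citet{kozdoba}, who found the value $\chi_c$. They proved that on finitely many inputs the prior synchronizes on one side of it and has a non-Gaussian exchangeable limit on the other. These results describe typical draws from the prior. A posterior that has learned a function lives on rare draws, whose probability we have to compute.

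\citet{finocchio} and \citet{castillo} obtained posterior contraction rates for DGP priors with conditioned sample paths or specially designed hyperpriors. \citet{hanin} computed and optimized the marginal likelihood of deep linear networks, and \citet{jiang} study Bayesian inference for shaped networks whose width grows with depth. Here the width is fixed and the layers are unmodified nonlinear GPs.

Several tools are borrowed. The chain of pairwise distances appears in \citet{dunlop} and \citet{kozdoba}. The order $L^{-3/2}e^{-LI}$, and its derivation by tilting a random walk, are familiar from weakly subcritical branching processes in random environment \citep{geiger}. The triangular reduction of Gaussian Jacobians is classical \citep{newman}, and carrying a signal through a long low-dimensional stretch of layers resembles the construction of \citet{jacot}. We use the testing method of \citet{schwartz} and \citet{ggv}, and we discretize the hyperparameter as in \citet{rousseau}.

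\section{DGP and Regression Overview}\label{sec:overview}

The prior $\Pi_\chi$ is the law of
\[
F=u\circ g_L\circ\cdots\circ g_1\circ h,\qquad
h:[0,1]^d\to\R^m,\quad g_l:\R^m\to\R^m,\quad u:\R^m\to\R .
\]
All coordinates of all layers are independent centered GPs. Those of $g_l$ have covariance $\chi e^{-|z-z'|^2/2}$, and $u$ has covariance $\tau^2e^{-|z-z'|^2/2}$ with $\tau>0$ fixed. Thus $\chi$ is the squared ratio of signal magnitude to length scale, the per-layer factor in the expressivity parameter of \citet{lu}. The input layer has a fixed SE or Mat\'ern kernel. We use only that its coordinates are continuous, have full support in $C([0,1]^d)$, and satisfy $\E(h_1(x)-h_1(x'))^2\ge c|x-x'|^2$.

Let $A=\chi|\mathbf z|^2$ with $\mathbf z\sim\mathcal N(0,\mathrm{Id}_m)$. This is the factor by which one layer multiplies an infinitesimal squared distance. For $t>-m/2$ put
\[
\Lambda_\chi(t)=\log\E A^t=t\log(2\chi)+\log\frac{\Gamma(m/2+t)}{\Gamma(m/2)},\qquad
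I(\chi)=-\min_t\Lambda_\chi(t).
\]
The minimizer $t_\chi$ solves $\psi(m/2+t_\chi)=-\log(2\chi)$, where $\psi$ is the digamma function. Define
\[
\chi_-=\tfrac12e^{-\psi(m/2+1)},\qquad \chi_c=\tfrac12e^{-\psi(m/2)},\qquad \chi_+=\tfrac12e^{-\psi((m-1)/2)},
\]
with $\chi_+=\infty$ if $m=1$. Then $I$ vanishes only at $\chi_c$, and $\chi\in(\chi_-,\chi_+)$ is equivalent to $t_\chi\in(-\frac12,1)$.

The data are independent pairs $(X_i,Y_i)$, $i\le n$, with $Y_i=f_0(X_i)+\xi_i$. The law $\mu$ of $X_i$ has a bounded density on $[0,1]^d$. The noise is independent of $X_i$ and has the $\mathcal N(0,s^2)$ density $p$, with $s>0$ known. The function $f_0$ is continuous and not $\mu$-a.e.\ constant. These assumptions hold throughout. We write $P_F$ for the law of the data when the regression function is $F$, and $P_0,\E_0$ when it is $f_0$. With $p_F(y)=\int p(y-F(x))\mu(dx)$ and $p_0=p_{f_0}$, the mutual information is
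\[
\MI=\E_0\log\frac{p(\xi_1)}{p_0(Y_1)}\in(0,\infty).
\]
We normalize the marginal likelihood by the likelihood of $f_0$:
\[
Z(\chi;\mathcal A)=\int_{\mathcal A}\prod_{i=1}^n\frac{p(Y_i-F(X_i))}{p(\xi_i)}\,\Pi_\chi(dF).
\]
We write $Z(\chi)$ when $\mathcal A$ is the whole space. This is continuous in $\chi$ by dominated convergence.

Fix a compact interval $\Theta\subset(0,\infty)$ with $\chi_c$ in its interior. The \emph{optimized} model takes a measurable maximizer $\hat\chi$ of $Z$ on $\Theta$ and has posterior $Z(\hat\chi;\cdot)/Z(\hat\chi)$. The \emph{hierarchical} model gives $\chi$ a prior $\pi$ on $\Theta$, with density bounded away from $0$ and $\infty$, and has posterior proportional to $Z(\chi;dF)\pi(d\chi)$.

Two statistics describe what a posterior has achieved. Let $\Phi$ be the set of measurable $\varphi$ with $|\varphi|\le1$ and $\int\varphi\,d\mu=0$. Fix a sequence $(\varphi_j)_{j\ge1}$ that is uniformly dense among the continuous members of $\Phi$. Put
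\[
N_\varphi(F)=\Big\|\int\varphi(x)\,p(\cdot-F(x))\,\mu(dx)\Big\|_{L^2(\R)},
\]
\[
\dep(F)^2=\sum_j2^{-j}N_{\varphi_j}(F)^2,\qquad
\err(F)=\int\min(|F-f_0|,1)\,d\mu .
\]
The posterior \emph{learns} if, for every $\eps>0$, its mass on $\{\err>\eps\}$ tends to zero in $P_0$-probability. It \emph{forgets} if the same holds for $\{\dep>\eps\}$. In the latter case, under a posterior draw, the covariance between any fixed continuous function of the input and any fixed $L^2(\R)$ function of the response tends to zero. The two outcomes exclude each other, since
\begin{equation}\label{eq:sep}
\dep(f_0)>0,\qquad |\dep(F)-\dep(f_0)|\le C\,\err(F).
\end{equation}
The first relation holds because $f_0$ is nonconstant, and the second because $\|p(\cdot-a)-p(\cdot-b)\|_2\le C\min(|a-b|,1)$.

Constants $c,C>0$ may depend on the model and on quantities declared fixed, but never on $n$ or $L$. The abbreviation w.h.p.\ means with $P_0$-probability tending to one.

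\section{Second Moment of DGP at Any Depth}\label{sec:second}

The prior mean of $N_\varphi^2$ is determined by
\[
\kappa_L(x,x')=\E\int p(y-F(x))p(y-F(x'))\,dy=(4\pi s^2)^{-1/2}\,\E\, e^{-(F(x)-F(x'))^2/4s^2}.
\]
This is the exact effective kernel of the DGP with one more SE layer. The next lemma bounds how much it varies.

\begin{lemma}\label{lem:kernel}
Fix $0<\theta<\frac12$ and a compact subset of $(-\theta,1)$. There are numbers $\kappa_L^\infty$, not depending on the inputs, such that for all $t$ in that subset, $\chi>0$, $L\ge1$ and $x\ne x'$,
\[
0\le\kappa_L(x,x')-\kappa_L^\infty\le C|x-x'|^{-2\theta}L^{-3/2}e^{L\Lambda_\chi(t)} .
\]
The constant $C$ does not depend on $\chi$ or $t$.
\end{lemma}

\begin{proof}
Let $D_0=|h(x)-h(x')|^2$, and let $D_l$ be the squared distance between the two images after $g_l$. With $\gamma(D)=2(1-e^{-D/2})$ we have $D_l=A_l\gamma(D_{l-1})$, where the $A_l$ are independent copies of $A$, independent of $D_0$. Put $w_l=1/\gamma(D_l)$. Integrating out $u$ by the Gaussian moment formula used in \citet{lu} gives
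\[
\kappa_L(x,x')=(4\pi s^2)^{-1/2}\,\E\Big(1+\frac{\tau^2}{2s^2w_L}\Big)^{-1/2}.
\]
Let $T(y)=1/\gamma(1/y)$ and $T(0)=\frac12$, so that $w_0=T(1/D_0)$ and $w_l=T(w_{l-1}/A_l)$. Differentiation gives $T'(y)=(v/\sinh v)^2$ with $v=1/(4y)$. Hence $T$ is increasing and $1$-Lipschitz. Since also $\gamma(D)\le D$,
\begin{equation}\label{eq:T}
\max(y,\tfrac12)\le T(y)\le y+\tfrac12 .
\end{equation}
Run the same recursion, with the same $A_l$, from $w_0'=\frac12$. Define $\kappa_L^\infty$ by putting $w'_L$ in place of $w_L$. Write $S_l=\sum_{j\le l}\log A_j$ and $M_L=\max_{0\le l\le L}S_l$. Monotonicity, the Lipschitz property and the lower bound in \eqref{eq:T} give
\[
0\le w_L-w_L'\le e^{-S_L}/D_0,\qquad w_L'\ge\tfrac12e^{M_L-S_L}.
\]
Therefore
\[
0\le\frac1{w'_L}-\frac1{w_L}\le\frac1{w_L'}\min\Big(1,\frac{w_L-w_L'}{w_L'}\Big)\le4D_0^{-\theta}e^{-\theta M_L-(M_L-S_L)} .
\]
The function $v\mapsto(1+\tau^2v/2s^2)^{-1/2}$ is decreasing and Lipschitz on $[0,\infty)$, and $\E D_0^{-\theta}\le C|x-x'|^{-2\theta}$. It remains to bound the mean of the last exponential.

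Let $\tilde\E$ refer to the law in which each $A_l$ is reweighted by $A_l^te^{-\Lambda_\chi(t)}$. With $a=\theta+t>0$ and $b=1-t>0$,
\[
\E\, e^{-\theta M_L-(M_L-S_L)}=e^{L\Lambda_\chi(t)}\,\tilde\E\, e^{-aM_L-b(M_L-S_L)} .
\]
The identity of \citet{spitzer}, valid for every random walk and $|z|<1$, states that
\[
\sum_{L\ge0}z^L\,\tilde\E\, e^{-aM_L-b(M_L-S_L)}=\exp\sum_{k\ge1}q_kz^k,\qquad q_k=\frac1k\tilde\E\, e^{-aS_k^+-bS_k^-}.
\]
After reweighting, $A_l$ is a Gamma variable of shape $m/2+t$. So $S_k$ has a log-concave density and variance $k\psi'(m/2+t)$. A log-concave density is bounded by the reciprocal of its standard deviation, whence $q_k\le Ck^{-3/2}$ uniformly in $\chi$ and $t$. The coefficient of $z^L$ in $(\sum q_kz^k)^j$ is at most $jC(j/L)^{3/2}(\sum q_k)^{j-1}$, because one of the $j$ indices is at least $L/j$. Dividing by $j!$ and summing over $j$ gives $CL^{-3/2}$.
\end{proof}

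For $\varphi\in\Phi$ the constant $\kappa_L^\infty$ drops out of $\E N_\varphi^2=\iint\varphi(x)\varphi(x')\kappa_L(x,x')\,d\mu\,d\mu$. Moreover $|x-x'|^{-2\theta}$ is integrable. So for each $t\in(-\frac12,1)$,
\begin{equation}\label{eq:Nt}
\sup_{\varphi\in\Phi}\E N_\varphi(F)^2\le CL^{-3/2}e^{L\Lambda_\chi(t)} .
\end{equation}
We have $\Lambda_\chi(t)=t\log(\chi/\chi_c)+\Lambda_{\chi_c}(t)$, and $\Lambda_{\chi_c}(t)\le Ct^2$ for $|t|\le\frac18$. Take $\theta=\frac14$ and $t=-c\log(\chi/\chi_c)$ with $c$ small. Uniformly in $\chi\in\Theta$, we obtain
\begin{equation}\label{eq:unif}
\sup_{\varphi\in\Phi}\E N_\varphi(F)^2\le Cb_L(\chi),\qquad
\Pi_\chi(\dep>\delta)\le C\delta^{-2}b_L(\chi),\qquad
b_L(\chi):=L^{-3/2}e^{-cL(\chi-\chi_c)^2}.
\end{equation}

\section{Prior Mass of a Fixed Function}\label{sec:mass}

We now show that \eqref{eq:Nt} is sharp. The layers first shrink the signal, then carry it at a scale where they act almost linearly, and finally expand it again.

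\subsection{The Middle Layers}

\begin{lemma}\label{lem:middle}
Fix $0<\chi<\chi_+$. Let $G=g_L\circ\cdots\circ g_1$ and let $J$ be its Jacobian at $0$. For large $L$, with probability at least $cL^{-3/2}e^{-LI(\chi)}$,
\[
\|J\|\le C,\qquad |Je_1|\ge e^{-1},\qquad |G(z)-G(0)-Jz|\le C|z|^2\quad\text{for }|z|\le c .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a moving frame.} Put $\bar z_0=0$, $\bar z_l=g_l(\bar z_{l-1})$ and $O_0=\mathrm{Id}$. Given the earlier layers, $z\mapsto g_l(\bar z_{l-1}+O_{l-1}z)$ is a copy of $g_1$, by stationarity and isotropy. Its Jacobian at $0$ has independent $\mathcal N(0,\chi)$ entries. Choose an orthogonal matrix $O_l$, as a measurable function of the first column of this Jacobian, with $O_le_1$ pointing along that column. Then
\[
W_l:=O_l^\top Dg_l(\bar z_{l-1})O_{l-1}=\begin{pmatrix}r_l&*\\0&V_l\end{pmatrix}.
\]
Here $r_l>0$, $r_l^2$ has the law of $A$, and the last $m-1$ columns have independent $\mathcal N(0,\chi)$ entries, independent of $r_l$. Let $B_l=\|W_l\|+\sup_{|z|\le1}\|D^2g_l(\bar z_{l-1}+z)\|$. The pairs $(W_l,B_l)$ are i.i.d., and $B_l$ has all moments. Define
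\[
\rho_l=r_1\cdots r_l,\qquad
Q_k=\max_{k\le l\le L}\frac{\rho_k}{\rho_l}\|W_l\cdots W_{k+1}\|,\qquad
\Xi=\sum_{k=1}^L\rho_{k-1}\frac{B_k}{r_k}Q_k .
\]
Empty products are identities. The first summand shows that $Q_0\le\Xi$. Put $U_l=\log\rho_l$ and $\mathcal E=\{\max_{l\le L}U_l\le0,\ U_L\ge-1\}$.

\emph{Step 2: the event $\mathcal E\cap\{\Xi\le C_0\}$ suffices, for any fixed $C_0\ge1$.} Let $|z|\le1/(4C_0^2)$ and $z_l=O_l^\top(g_l\circ\cdots\circ g_1(z)-\bar z_l)$. Taylor's formula gives $|z_k-W_kz_{k-1}|\le B_k|z_{k-1}|^2$ when $|z_{k-1}|\le1$. Suppose that $|z_k|\le2C_0\rho_k|z|$ for all $k<l$. These bounds are below $1$, so
\[
|z_l-W_l\cdots W_1z|\le\sum_{k=1}^lQ_k\frac{\rho_l}{\rho_k}B_k(2C_0\rho_{k-1}|z|)^2\le4C_0^3\rho_l|z|^2\le C_0\rho_l|z| .
\]
As $\|W_l\cdots W_1\|\le C_0\rho_l$, the bound also holds for $k=l$. By induction the display holds at $l=L$. This gives the three claims, since $J=O_LW_L\cdots W_1$ and $|Je_1|=\rho_L\in[e^{-1},1]$.

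\emph{Step 3: tilting.} Let $\tilde P$ reweight each pair by $r_l^{2t_\chi}e^{I(\chi)}$. Then $U$ is a centered random walk with finite variance and bounded step density. On $\mathcal E$,
\[
dP/d\tilde P=e^{-LI(\chi)-2t_\chi U_L}\ge ce^{-LI(\chi)} .
\]
If $U_L\in[-1,0]$, shifting the steps cyclically to start at a maximum of $U$ produces a path in $\mathcal E$. By the local limit theorem, $\tilde P(\mathcal E)\ge L^{-1}\tilde P(-1\le U_L\le0)\ge cL^{-3/2}$. By Markov's inequality with $C_0$ large, it is now enough to find $a\in(0,\frac12)$ with
\begin{equation}\label{eq:Xi}
\tilde\E[\Xi^a;\mathcal E]\le CL^{-3/2}.
\end{equation}

\emph{Step 4: the transverse directions.} Write $\hat W_l=W_l/r_l$ and $\hat V_l=V_l/r_l$. We have $(\hat W_j-\mathrm{Id})e_1=0$ and $\|\hat W_j-\mathrm{Id}\|\le2B_j/r_j$. Telescoping the triangular products therefore gives
\[
Q_k\le1+2\sum_{j=k+1}^L\frac{B_j}{r_j}\|\hat V_{j-1}\cdots\hat V_{k+1}\| .
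\]
Thus $\Xi\le\sum_{k\le j}\rho_{k-1}R_{kj}$, where
\[
R_{kk}=\frac{B_k}{r_k},\qquad R_{kj}=2\,\frac{B_k}{r_k}\,\frac{B_j}{r_j}\,\|\hat V_{j-1}\cdots\hat V_{k+1}\|\quad(k<j).
\]
If $m=1$, then $Q_k=1$ and we take $R_{kj}=0$ for $k<j$. If $m>1$ and $v$ is a unit vector, then
\[
\tilde\E\log|\hat V_1v|=\tfrac12\big[\log(2\chi)+\psi((m-1)/2)\big]<0,
\]
because $\chi<\chi_+$. So $\lambda:=\tilde\E|\hat V_1v|^{2a}<1$ for small $a$. The law of $|\hat V_1v|$ does not depend on $v$, so $\tilde\E|\hat V_l\cdots\hat V_1v|^{2a}=\lambda^l$. Summing over a basis gives $\tilde\E\|\hat V_l\cdots\hat V_1\|^{2a}\le m\lambda^l$. Also $\tilde\E(B_1/r_1)^{2a}<\infty$ for small $a$, by H\"older's inequality and $2t_\chi>-m$. By independence, for every $m$ and some $\lambda\in(0,1)$,
\begin{equation}\label{eq:R}
\tilde\E R_{kj}^{2a}\le C\lambda^{j-k}.
\end{equation}

\emph{Step 5: proof of \eqref{eq:Xi}.} We use the standard ballot estimate for a nondegenerate centered walk of finite variance (see the appendix of \citealp{aidekon}). For $N\ge0$ and $x,y\ge0$,
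\[
\tilde P\Big(\max_{l\le N}U_l\le x,\ x-y-1\le U_N\le x-y\Big)\le C\frac{(1+x)(1+y)}{(1+N)^{3/2}} .
\]
Fix $k\le j$ and let $\Delta=U_j-U_{k-1}$. Both $R_{kj}$ and $\Delta$ depend only on steps $k,\dots,j$. The probability that the first $k-1$ steps keep the walk nonpositive and end in $[-i-1,-i]$ is at most $C(1+i)k^{-3/2}$. On that event, and given the first $j$ steps, the probability of $\mathcal E$ is at most $C(2+i+|\Delta|)(L-j+1)^{-3/2}$. Hence
\[
\tilde\E[\rho_{k-1}^aR_{kj}^a;\mathcal E]\le
\frac{C\,\tilde\E[R_{kj}^a(1+|\Delta|)]}{k^{3/2}(L-j+1)^{3/2}}\sum_{i\ge0}(1+i)^2e^{-ai}
\le\frac{C}{[k(j-k+1)(L-j+1)]^{3/2}} .
\]
The last step uses Cauchy--Schwarz and \eqref{eq:R}. The three factors in the bracket add up to $L+2$, so one of them is at least $L/3$. The sum over $k\le j$ is therefore $O(L^{-3/2})$. Subadditivity of $x\mapsto x^a$ gives \eqref{eq:Xi}.
\end{proof}

\subsection{The First and Last Layers}

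\begin{lemma}\label{lem:linear}
Fix $R,\sigma>0$, and let $v$ be a centered GP on $\R^m$ with covariance $\sigma^2e^{-|z-z'|^2/2}$. For $|a|\le R$ and $0<\eta\le\frac12$,
\[
P\Big(\sup_{|z|\le R}|v(z)-a\cdot z|\le\eta\Big)\ge\exp\big(-C\log^{m+1}(1/\eta)\big).
\]
\end{lemma}

\begin{proof}
Write $v=\sigma\sum_{\mathbf k}\zeta_{\mathbf k}e_{\mathbf k}$, a sum over multi-indices, where $e_{\mathbf k}(z)=e^{-|z|^2/2}z^{\mathbf k}/\sqrt{\mathbf k!}$ and the $\zeta_{\mathbf k}$ are independent standard normals. Expanding $(a\cdot z)e^{|z|^2/2}$ and using $(2j)!\le4^jj!^2$ gives $a\cdot z=\sum a_{\mathbf k}e_{\mathbf k}(z)$ with $|a_{\mathbf k}|\le R\sqrt{|\mathbf k|}$. On the ball, $|e_{\mathbf k}|\le R^{|\mathbf k|}/\sqrt{\mathbf k!}$, which decays faster than any exponential.

Take $N=\lceil C\log(1/\eta)\rceil$. By Markov's inequality, the terms of $v(z)-a\cdot z$ with $|\mathbf k|>N$ contribute at most $\eta/2$ with probability at least $\frac12$. The other terms contribute at most $\eta/2$ if $|\sigma\zeta_{\mathbf k}-a_{\mathbf k}|\le c\eta$ for each of them. These are at most $(N+1)^m$ independent events, each of probability at least $c\eta e^{-CN}$.
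\end{proof}

We measure the complexity of $f_0$ by
\[
\mathcal C(\eps)=-\log P\big(\|h-f_0e_1\|_\infty\le\eps\big)+\log^{m+2}(1/\eps),\qquad 0<\eps<1 .
\]
This is finite because $h$ has full support, and it does not depend on $L$ or $\chi$.

\begin{theorem}\label{thm:mass}
Fix $\chi\in(\chi_-,\chi_+)$. There are $C,\eps_0>0$ such that for $0<\eps\le\eps_0$ and $L\ge C\log(1/\eps)$,
\[
e^{-C\mathcal C(\eps)}\le\frac{\Pi_\chi(\|F-f_0\|_\infty\le C\eps)}{L^{-3/2}e^{-LI(\chi)}}\le C .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:sep}, a small enough ball around $f_0$ lies in $\{\dep>\dep(f_0)/2\}$. The upper bound follows from Markov's inequality and \eqref{eq:Nt} at $t=t_\chi$.

For the lower bound let $K=\lceil\log_2(1/\eps)\rceil$ and $R=\|f_0\|_\infty+6$. Impose the following conditions.
\begin{enumerate}
\item $\|h-f_0e_1\|_\infty\le\eps$, and each of $g_1,\dots,g_K$ is within $\eps^2$ of $z\mapsto z/2$ on $\{|z|\le R\}$.
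\item The composition $G$ of the next $L-2K$ layers satisfies the conclusions of Lemma~\ref{lem:middle}.
\item The next layer is within $\eps^2$ of $z\mapsto2|Je_1|^{-2}\langle z-G(0),Je_1\rangle e_1$ on $\{|z-G(0)|\le R\}$.
\item On $\{|z|\le R\}$, the last $K-1$ hidden layers are within $\eps^2$ of $z\mapsto2z$, and $u$ is within $\eps^2$ of the first coordinate.
\end{enumerate}
Apply Lemma~\ref{lem:middle} to $G$, and Lemma~\ref{lem:linear} to each coordinate of the other $2K$ hidden layers and of $u$. For condition 3, first condition on $G$ and use stationarity. The joint probability is at least $e^{-C\mathcal C(\eps)}L^{-3/2}e^{-LI(\chi)}$.

After $g_K$ the image of $x$ is $2^{-K}f_0(x)e_1+O(\eps^2)$. After $G$ it is $G(0)+2^{-K}f_0(x)Je_1+O(\eps^2)$. After $j$ further layers, $1\le j\le K$, it is $2^{j-K}f_0(x)e_1+O(2^j\eps^2)$, uniformly in $j$ and $x$. For small $\eps$ all these points lie in the required balls. Since $2^K\le2/\eps$, we get $F=f_0+O(\eps)$.
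\end{proof}

\begin{remark}
For $m=1$ the theorem covers $\chi>\chi_-\approx0.48$. The transition value $\chi=1$ of the moment-matched recursion solves $\Lambda_\chi(1)=0$, whereas $\chi_c$ solves $\Lambda_\chi'(0)=0$. At $\chi=1$, every layer still costs $I(1)\approx0.23$ in log prior mass.
\end{remark}

\section{Approximating DGP with a Mixture Model}\label{sec:mixture}

A DGP can also explain the data by treating the responses as independent draws from $p_F$. The marginal likelihood of that explanation is
\[
\bar Z(\chi)=\int\prod_{i=1}^n\frac{p_F(Y_i)}{p(\xi_i)}\,\Pi_\chi(dF).
\]
Let $\Omega^0_n=\{\sum_i\xi_i^2\le2s^2n\}$. This event holds w.h.p., and on it $\|p\|_\infty^n/\prod_ip(\xi_i)\le e^n$.

\begin{lemma}\label{lem:compare}
Uniformly in $\chi\in\Theta$, $\ \E_0[\,|Z(\chi)-\bar Z(\chi)|;\Omega_n^0]\le Cne^{n}e^{-cL(\chi-\chi_c)^2}$.
\end{lemma}

\begin{proof}
Replace the factors $p(Y_i-F(X_i))$ by $p_F(Y_i)$ one at a time. On $\Omega_n^0$ this gives $|Z-\bar Z|\le e^n\sum_i|\varphi_{i,Y_i}(X_i)|$, where
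\[
\varphi_{i,y}(x)=\|p\|_\infty^{-n}\int\big[p(y-F(x))-p_F(y)\big]\prod_{j<i}p(Y_j-F(X_j))\prod_{j>i}p_F(Y_j)\,\Pi_\chi(dF).
\]
Condition on all observations except the $i$th, and fix $y$. Then $\varphi=\varphi_{i,y}$ is a fixed member of $\Phi$. Let $q_F(y')=\int\varphi(x)p(y'-F(x))\mu(dx)$. Multiplying the definition of $\varphi$ by $\varphi$ and integrating gives $\int\varphi^2d\mu\le C\,\E|q_F(y)|$.

The function $q_F$ is Lipschitz with constant $\|p'\|_\infty$, so $|q_F(y)|^3\le C\|q_F\|_2^2=CN_\varphi(F)^2$. By \eqref{eq:unif}, $\int|\varphi_{i,y}|\,d\mu\le Cb_L(\chi)^{1/6}$ for every $y$. Finally, the density of $(X_i,Y_i)$ with respect to $\mu(dx)\,dy$ is at most $\sup_xp(y-f_0(x))$, which is integrable in $y$. Thus $\E_0|\varphi_{i,Y_i}(X_i)|\le Cb_L(\chi)^{1/6}$, and we sum over $i$.
\end{proof}

\begin{lemma}\label{lem:mixture}
Fix $\eta>0$ and any sequence of depths. W.h.p.\ $\sup_\chi\bar Z(\chi)\le e^{-n(\MI-\eta)}$. For each fixed $\chi>\chi_c$, w.h.p.\ $\bar Z(\chi)\ge e^{-n(\MI+\eta)}$.
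\end{lemma}

\begin{proof}
By the law of large numbers $\prod_ip_0(Y_i)/p(\xi_i)=e^{-n\MI+o_P(n)}$. So we need only compare $\prod_ip_F(Y_i)$ with $\prod_ip_0(Y_i)$.

For fixed $\eps>0$, the functions $\log(\eps+p_F/p_0)$ are equicontinuous on compact sets and have the integrable envelope $C(1+y^2)$. They therefore satisfy a uniform law of large numbers. Their means are at most $\log(1+\eps)$ by Jensen's inequality. This proves the upper bound.

For the lower bound, let $b=\|f_0\|_\infty+1$ and $\mathcal B=\{\|F\|_\infty\le b,\ \|p_F-p_0\|_\infty\le\eps\}$. We first show that $\inf_L\Pi_\chi(\mathcal B)>0$. Let $H=g_L\circ\cdots\circ g_1\circ h$, and let $\nu$ be the image of $\mu$ under $H$. The usual Gaussian maximal bound gives $\E\sup_{|z|\le R}|g_l(z)|\le C\sqrt{\log(2+R)}\le C'+R/2$. By induction, $\E\|H\|_\infty\le C$. Since $\chi>\chi_c$, there is $\theta\in(0,\frac12)$ with $\Lambda_\chi(-\theta)<0$. By \eqref{eq:T},
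\[
\E D_l^{-\theta}\le e^{\Lambda_\chi(-\theta)}\big(\E D_{l-1}^{-\theta}+1\big).
\]
So the energy $\iint|z-z'|^{-2\theta}d\nu\,d\nu$ has bounded mean. For some $R$ independent of $L$, with probability at least $\frac12$, both $\|H\|_\infty$ and this energy are at most $R$.

The probability measures on $\{|z|\le R\}$ with energy at most $R$ are atomless, and they form a weakly compact set. Each such $\nu$ is carried to the law of $f_0(X_1)$ by a measurable function. Approximating that function in $L^1(\nu)$ gives a continuous $v$ with $|v|\le\|f_0\|_\infty$ and
\[
\sup_y\Big|\int p(y-v)\,d\nu-p_0(y)\Big|<\eps/2 .
\]
By equicontinuity this inequality persists on a weak neighborhood of $\nu$. Hence finitely many functions $v$ serve for all $\nu$. The layer $u$ is independent of $H$, and each $v$ has positive probability of being within $\min(1,c\eps)$ of $u$ on the ball. This proves $\inf_L\Pi_\chi(\mathcal B)>0$.

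For $F\in\mathcal B$, both $p_F$ and $p_0$ are Gaussian mixtures with means in $[-b,b]$. Thus
\[
|\log p_F(y)-\log p_0(y)|\le\min\{C(1+|y|),\ \eps/p(|y|+b)\},
\]
with $C$ independent of $\eps$. The $p_0$-mean of the right side tends to zero with $\eps$. The law of large numbers finishes the proof.
\end{proof}

\section{Hyperparameter Optimization and the Edge of Chaos}\label{sec:opt}

Two explanations of the data now compete. Fitting $f_0$ at the edge costs a factor $L^{-3/2}$, and treating the responses as noise costs $e^{-n\MI}$. To compare them we need tests, and a way to control the maximum over $\chi$ that does not lose a power of $L$.

\subsection{Tests and Continuity in $\chi$}

\begin{lemma}\label{lem:tests}
Fix $\eps,\eta>0$. There are $\delta>0$ and events $\Omega_n$, holding w.h.p., such that
\[
P_F(\Omega_n)\le e^{-cn}\ \text{ if }\err(F)>\eps,\qquad
P_F(\Omega_n)\le e^{-n(\MI-\eta)}\ \text{ if }\dep(F)\le\delta .
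\]
\end{lemma}

\begin{proof}
We construct one event for each bound and intersect them. Under $P_F$, the bounded statistic $e^{-(Y-f_0(X))^2/2s^2}$ has mean $2^{-1/2}\int e^{-(F-f_0)^2/4s^2}d\mu$. This equals $2^{-1/2}$ at $f_0$, and is at most $2^{-1/2}-c\eps^2$ if $\err(F)>\eps$. Hoeffding's inequality gives the first event.

For the second, let $q_0(x,y)=\lambda(y)[p(y-f_0(x))/p_0(y)-1]$, where $\lambda$ is a continuous, compactly supported cutoff with values in $[0,1]$. Then $q_0(\cdot,y)$ has $\mu$-mean zero, and $1+q_0$ is bounded away from zero. If $\lambda=1$ on a long enough interval, concavity of the logarithm and dominated convergence give $\E_0\log(1+q_0)>\MI-\eta/3$.

Approximate $q_0$ uniformly by a finite sum $q=\sum_j\varphi_j(x)a_j(y)$, with step functions $a_j$ of bounded support, so that the last two properties persist. By Cauchy--Schwarz, the $P_F$-mean of $q$ is at most $C\dep(F)$. Choose $\delta$ with $C\delta\le\eta/3$. The event
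\[
\prod_i(1+q(X_i,Y_i))\ge e^{n(\MI-2\eta/3)}
\]
holds w.h.p. If $\dep(F)\le\delta$, Markov's inequality bounds its $P_F$-probability by $e^{-n(\MI-\eta)}$.
\end{proof}

\begin{lemma}\label{lem:cont}
Fix $\delta>0$, let $\mathsf s$ be $\err$ or $\dep$, and put $\omega=n^{-2}L^{-1/2}$. For large $n$, on $\Omega_n^0$, all $\chi,\chi'\in\Theta$ with $|\chi-\chi'|\le\omega$ satisfy
\[
Z(\chi)\le CZ(\chi')+e^{-cn^2},\qquad
Z(\chi;\mathsf s>2\delta)\le CZ(\chi';\mathsf s>\delta)+e^{-cn^2}.
\]
\end{lemma}

\begin{proof}
Fix any $n+n^2$ inputs. The values of each hidden layer at these inputs can be generated by multiplying a matrix of independent $\mathcal N(0,\chi)$ entries by the square root of the unit-variance SE Gram matrix of the previous layer. The values of $F$ are then a function, not involving $\chi$, of a vector $\zeta\sim\mathcal N(0,\chi\mathrm{Id}_N)$ and of independent variables whose law is free of $\chi$. Here $N=mL(n+n^2)$.

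With $v=\chi/\chi'-1$, the log density ratio of $\zeta$ under $\chi$ and $\chi'$ is
\[
\tfrac N2\big(v-\log(1+v)\big)+\tfrac v2\big(|\zeta|^2/\chi-N\big).
\]
Since $|v|\sqrt N\le C/n$, this is bounded by a constant when $||\zeta|^2/\chi-N|\le n\sqrt N$. Under $\chi$ that condition fails with probability at most $2e^{-n^2/8}$, by the chi-square tail bound and $n<\sqrt N$. So every $[0,1]$-valued function $\Psi$ of these values of $F$ satisfies
\begin{equation}\label{eq:change}
\int\Psi\,d\Pi_\chi\le C\int\Psi\,d\Pi_{\chi'}+2e^{-n^2/8}.
\end{equation}
Include the design points among the inputs, and let $\Psi$ be $e^{-n}$ times the likelihood ratio. This gives the first claim.

For the second, draw the other $n^2$ inputs independently from $\mu$. The statistic $\mathsf s(F)$ is the norm of the $\mu$-mean of a bounded, Hilbert space valued function of $(x,F(x))$. Let $\hat{\mathsf s}$ be its empirical version on the new inputs. For each $F$ we have $\E|\hat{\mathsf s}-\mathsf s|\le C/n$. By the bounded differences inequality, $|\hat{\mathsf s}-\mathsf s|\le\delta/2$ outside probability $e^{-cn^2}$. Multiply $\Psi$ by the indicator of $\{\hat{\mathsf s}>3\delta/2\}$, apply \eqref{eq:change}, and average over the new inputs.
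\end{proof}

\subsection{The Depth Limit and the Selected Hyperparameter}

Call a sequence $\eps_n\to0$ \emph{admissible} if $\mathcal C(\eps_n)\le n\eps_n^2$ for large $n$. Every sufficiently slowly decreasing sequence is admissible. The second term in $\mathcal C$ ensures that $n\eps_n^2/\log n\to\infty$.

\begin{theorem}\label{thm:main}
In the setting of Sec.~\ref{sec:overview}, let $L=L_n\to\infty$ with $n^{-1}\log L\to\beta\in[0,\infty]$. For the optimized model put $\alpha=\frac32$ and $Z^*=Z(\hat\chi)$. For the hierarchical model put $\alpha=2$ and $Z^*=\int Z\,d\pi$.
\begin{itemize}
\item[(a)] $-n^{-1}\log Z^*\to\min(\alpha\beta,\MI)$ in $P_0$-probability.
\item[(b)] If $\alpha\beta<\MI$, the posterior learns. Moreover, for every admissible sequence there is $C$ such that
\begin{equation}\label{eq:rate}
|\chi-\chi_c|\le C\sqrt{n\eps_n^2/L}.
\end{equation}
In the optimized model this holds w.h.p.\ for $\chi=\hat\chi$. In the hierarchical model its posterior probability tends to one in $P_0$-probability.
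\item[(c)] If $\alpha\beta>\MI$, the posterior forgets.
\end{itemize}
\end{theorem}

\begin{proof}
We may work with an admissible sequence satisfying $\log(1/\eps_n)=o(L)$. For all claims except \eqref{eq:rate}, choose one that decreases slowly enough. The bound \eqref{eq:rate} is trivial for those $n$ with $L<n\eps_n^2$, since $\Theta$ is bounded. For the other $n$ we have $\log(1/\eps_n)\le L^{1/3}$.

\emph{Lower bounds.} Restrict the prior at $\chi_c$ to the ball $\mathcal A=\{\|F-f_0\|_\infty\le C\eps_n\}$ and apply Jensen's inequality. This gives
\[
\log Z(\chi_c)\ge\log\Pi_{\chi_c}(\mathcal A)+s^{-2}\sum_i\xi_i\Delta(X_i)-Cn\eps_n^2,
\]
where $\Delta$ is the prior mean of $F-f_0$ given $\mathcal A$. The sum is $O_P(\sqrt n\,\eps_n)$. By Theorem~\ref{thm:mass}, w.h.p.\ $Z(\chi_c)\ge L^{-3/2}e^{-Cn\eps_n^2}$. If $\beta<\infty$, Lemma~\ref{lem:cont} extends this bound, up to a constant, to all $|\chi-\chi_c|\le\omega$. That interval has $\pi$-mass at least $cn^{-2}L^{-1/2}$. So in both models, w.h.p.,
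\begin{equation}\label{eq:low1}
Z^*\ge L^{-\alpha}e^{-Cn\eps_n^2}\qquad(\beta<\infty).
\end{equation}

Fix $\eta>0$. If $\beta>0$, then $L/n\to\infty$. Lemmas~\ref{lem:compare} and~\ref{lem:mixture} show that w.h.p.\ $Z(\chi)\ge\frac12e^{-n(\MI+\eta)}$, for each fixed $\chi>\chi_c$ in $\Theta$. By Fubini's theorem and dominated convergence, the $\pi$-mass of those $\chi>\chi_c$ for which this fails tends to zero in probability. So in both models, w.h.p.,
\begin{equation}\label{eq:low2}
Z^*\ge ce^{-n(\MI+\eta)}\qquad(\beta>0).
\end{equation}

\emph{Upper bounds at one value of $\chi$.} Fix $\eps>0$, and take $\Omega_n$ and $\delta$ from Lemma~\ref{lem:tests}. The number $\delta$ may be decreased at will. For any event $\Omega$, Fubini's theorem gives $\E_0[Z(\chi;\mathcal A);\Omega]=\int_{\mathcal A}P_F(\Omega)\,d\Pi_\chi$. Together with \eqref{eq:unif}, this yields, uniformly on $\Theta$,
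\begin{align}
\E_0[Z(\chi;\dep\le\delta);\Omega_n]&\le e^{-n(\MI-\eta)},\label{eq:u1}\\
\E_0[Z(\chi;\dep>\delta)]&\le Cb_L(\chi),\label{eq:u2}\\
\E_0[Z(\chi;\dep>\delta,\ \err>\eps);\Omega_n]&\le Cb_L(\chi)e^{-cn}.\label{eq:u3}
\end{align}
For (a) we let $\eta$ tend to zero. For (b) and (c) we take $\eta<|\MI-\alpha\beta|$. Put $r=C_1\sqrt{n\eps_n^2/L}$, with $C_1$ large.

\emph{The hierarchical model.} We have
\[
\int b_L\,d\pi\le CL^{-2},\qquad \int_{|\chi-\chi_c|>r}b_L\,d\pi\le CL^{-2}e^{-cLr^2}.
\]
Integrating \eqref{eq:u1} and \eqref{eq:u2} gives $Z^*=O_P(e^{-n(\MI-\eta)}+L^{-2})$. With \eqref{eq:low1} and \eqref{eq:low2}, this proves (a).

In case (b), divide by \eqref{eq:low1}. The posterior mass of $\{\dep\le\delta\}$ vanishes by \eqref{eq:u1}. That of $\{\dep>\delta,\ \err>\eps\}$ vanishes by \eqref{eq:u3}. That of $\{\dep>\delta,\ |\chi-\chi_c|>r\}$ vanishes by \eqref{eq:u2} when $C_1$ is large. In case (c), \eqref{eq:u2} and \eqref{eq:low2} bound the posterior mass of $\{\dep>\delta\}$ by $O_P(L^{-2}e^{n(\MI+\eta)})=o_P(1)$.

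\emph{The optimized model.} Let $\mathcal G=(\chi_c+\omega\mathbb Z)\cap\Theta$, and let $\chi'$ be a point of $\mathcal G$ nearest to $\hat\chi$. Let $\mathcal G_0$ consist of the $O(n^3)$ grid points within $nL^{-1/2}$ of $\chi_c$. For any fixed $c>0$, uniformly in $L$,
\begin{equation}\label{eq:grid}
\sum_{\chi\in\mathcal G}e^{-cL(\chi-\chi_c)^2}\le Cn^2,\qquad
\sum_{\chi\in\mathcal G\setminus\mathcal G_0}e^{-cL(\chi-\chi_c)^2}\le Cn^2e^{-cn^2/2}.
\end{equation}
Summing \eqref{eq:u1} over all of $\mathcal G$ would lose a factor $\sqrt L$. Outside $\mathcal G_0$ we instead sum the bound of Lemma~\ref{lem:compare} and use the uniform bound of Lemma~\ref{lem:mixture}. Inside $\mathcal G_0$ we sum \eqref{eq:u1}. This gives
\begin{equation}\label{eq:g1}
\max_{\chi\in\mathcal G}Z(\chi;\dep\le\delta)=O_P\big(n^3e^{-n(\MI-\eta)}\big).
\end{equation}
Summing \eqref{eq:u2} and \eqref{eq:u3} over the grid and using \eqref{eq:grid} gives
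\begin{align}
\max_{\chi\in\mathcal G}Z(\chi;\dep>\delta)&=O_P\big(n^2L^{-3/2}\big),\label{eq:g2}\\
\max_{\chi\in\mathcal G}Z(\chi;\dep>\delta,\ \err>\eps)&=O_P\big(n^2L^{-3/2}e^{-cn}\big),\label{eq:g3}\\
\max_{\chi\in\mathcal G,\ |\chi-\chi_c|>r}Z(\chi;\dep>\delta)&=O_P\big(n^2L^{-3/2}e^{-cLr^2}\big).\label{eq:g4}
\end{align}
By Lemma~\ref{lem:cont}, w.h.p.\ $Z^*\le CZ(\chi')+e^{-cn^2}$. So \eqref{eq:g1} and \eqref{eq:g2}, together with the lower bounds, prove (a).

In case (b), the bounds \eqref{eq:g1}, \eqref{eq:g3} and \eqref{eq:g4} are all $o_P(Z^*)$ by \eqref{eq:low1}, and so is $e^{-cn^2}$. Lemma~\ref{lem:cont} gives
\[
Z(\hat\chi;\err>2\eps)\le CZ(\chi';\err>\eps)+e^{-cn^2}=o_P(Z^*),
\]
so the posterior learns. Moreover, w.h.p.\ $Z(\chi')\ge cZ^*$, whereas the maximum of $Z$ over the grid points farther than $r$ from $\chi_c$ is $o_P(Z^*)$. Hence w.h.p.\ $|\hat\chi-\chi_c|\le r+\omega\le2r$.

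In case (c), Lemma~\ref{lem:cont} and \eqref{eq:g2} give $Z(\hat\chi;\dep>2\delta)=O_P(n^2L^{-3/2}+e^{-cn^2})$. This is $o_P(Z^*)$ by \eqref{eq:low2}.
\end{proof}

\begin{remark}\label{rem:rate}
In case (b), the selected $\chi$ converges to $\chi_c$ whenever $L\ge cn$, since $\eps_n\to0$. Smooth truths need much less depth. Suppose that the input kernel is SE and that $f_0$ lies in its reproducing kernel Hilbert space. The Cameron--Martin formula and the bound $-\log P(\|h_1\|_\infty\le\eps)\le C\log^{d+1}(1/\eps)$ for small $\eps$ \citep{vdv} give $\mathcal C(\eps)\le C\log^q(1/\eps)$, with $q=\max(d+1,m+2)$. Then \eqref{eq:rate} becomes $|\chi-\chi_c|\le C\sqrt{(\log n)^q/L}$.
\end{remark}

\begin{remark}
If $\frac12\MI<\beta<\frac23\MI$, the optimized model learns and the hierarchical model forgets, on the same data. The hyperprior pays an additional factor $L^{-1/2}$ for placing $\chi$ close enough to the edge.
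\end{remark}

\begin{remark}
Away from the edge, the model bears at most linear depth. For any fixed $\chi\ne\chi_c$, the posterior forgets as soon as $L/n\to\infty$. Indeed, Jensen's inequality and $\E F(x)^2=\tau^2$ give $Z(\chi)\ge e^{-Cn}$ w.h.p., while \eqref{eq:u2} gives $Z(\chi;\dep>\delta)=O_P(e^{-cL})$.
\end{remark}

\section{CONCLUSIONS}

For SE layers of fixed width, and in the range of depths given by Theorem~\ref{thm:main}(b) and Remark~\ref{rem:rate}, the edge of chaos need not be imposed. The exact marginal likelihood selects it. The penalty for $L$ layers is then only $\frac32\log L$, or $2\log L$ with a hyperprior. The model learns if this penalty stays below a fixed fraction of the information $n\,\MI$ in the data, and forgets if it exceeds that information by a fixed factor.

The results assume a known noise level and a single shared hyperparameter. They concern the exact marginal likelihood, not its variational or moment-matched approximations. We have not determined the behavior of the posterior at $\alpha\beta=\MI$, or the location of $\hat\chi$ beyond the threshold.

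\end{document}
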